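# An Existence Result and a Bang-Bang Principle for Measurable Control Systems with Brownian Shocks

Claude

*Autonomous unpublished manuscript*

Optimal control problems of Lagrange type with unbounded time domain are studied path by path, for a state equation with additive and linear multiplicative Brownian noise of arbitrarily small amplitude. Controls may anticipate the noise. The data need be neither convex in the control nor semicontinuous in the state. We assume closed orientor sets, local quadratic coercivity, a local upper bound on the least running cost, and uniqueness of the cheapest velocity; the last condition holds after almost every linear tilt of the cost. Then, almost surely, every relaxed arc can be replaced by an ordinary one with the same endpoints and no greater cost. Under the usual boundedness and tail conditions an optimal pair therefore exists. As a corollary, measurable differential inclusions with compact values and linear growth obey an exact bang-bang principle under the same noise.

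## 1. INTRODUCTION

Existence theory for problems of Lagrange type rests on two hypotheses about the orientor set $Q(t,x)$ of available pairs of running cost and velocity. One is convexity, which deals with oscillating controls. The other is upper semicontinuity in $x$, known as property (K), which allows passage to the limit in the state. For an unbounded time domain the standard result is that of E. J. Balder [1, Theorem 3.6]. Later work [2, 3] has weakened its condition at infinity and kept these two hypotheses. Both are restrictive in the theory of economic growth: indivisibilities and fixed costs violate the first, and technological thresholds [4] can violate the second.

Convexity can be dropped for problems that are linear or concave in the state [5, 6], for generic continuous data [7], or under a compactness condition of Palais–Smale type for smooth data [8]. Semicontinuity in the state can be dropped for certain scalar autonomous integrals that are convex in the velocity [9].

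Our starting point is a feature of [1, Theorem 3.2 and Remark 3.5]: the two hypotheses are needed only *along the limit arc*. Now a measurable function is continuous off a small set of states, and a Hamiltonian is differentiable off a null set of prices. One may hope that shocks to the economy keep an optimal arc and its prices away from these sets. We show this for the state equation

$$dx=f(t,x,u)\,dt+\beta(t)\,dB+\sigma(t)\,dZ\,x, \tag{1.1}$$

where $B$ is a vector and $Z$ a square matrix of independent Brownian motions, and $\beta,\sigma$ are positive. The two noise terms represent shocks to the stocks and to their rates of return. The cost function is not perturbed. The planner knows the path of the shocks, so that each path gives a deterministic problem. This is the pathwise, or anticipative, control problem of [10, 11].

Under the assumptions listed in the abstract, stated precisely as (3.1)–(3.4), we prove that almost surely no local minimizer of the relaxed problem chatters (Theorem 2.6). This yields an exact form of the relaxation theorem (Theorem 3.1), the bang-bang principle (Corollary 3.3) and, with boundedness and tail conditions, the existence result (Theorem 3.4). The dynamics, the control sets and the cost are merely measurable in $(t,x)$. No controllability or normality is assumed, and a single null set serves for all boundary conditions.

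The difficulty lies in a coincidence of exponents. Rearranging a chattering control on the time scale $h$ gains an amount of order $h^{1/2}$ per unit time from the multiplicative noise. It also moves the state by $h$, and for measurable data the additive noise bounds the resulting loss only by the same order $h^{1/2}$. We separate the two by a self-normalized estimate, and replace the unavailable maximum principle by a minimax and fixed point argument.

Two earlier ideas are used. That Brownian motion averages measurable functions along all sufficiently regular perturbations at once is due to A. M. Davie [12]. Lemmas 2.1–2.2 and Proposition 2.3 adapt his estimates, following the time reversal proof of A. V. Shaposhnikov [13], which rests on [14]. That an irregularly moving linear functional selects extreme velocities is the idea of A. Bressan's dual approach to differential inclusions with continuous right side [15], pursued with Brownian motion in [16, 17].

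## 2. BASIC RESULTS

Let $B$ be a standard Brownian motion in $\mathbb R^m$, and $Z$ an $m\times m$ matrix of independent standard Brownian motions, independent of $B$. Let $\beta,\sigma:[0,\infty)\to(0,\infty)$ be continuous. Define the invertible matrices $\Phi(t)$ and the vectors $b(t)$ by the Itô equations

$$d\Phi=\sigma\,dZ\,\Phi,\quad \Phi(0)=\mathrm{Id},\qquad db=\beta\,\Phi^{-1}dB,\quad b(0)=0 .$$

For an *arc* $y$, that is, a locally absolutely continuous function with values in $\mathbb R^m$, put

$$Xy\equiv\Phi\,(y+b),\qquad Dy\equiv\Phi\,\dot y .$$

We interpret (1.1) by variation of constants: it means that $x=Xy$ for an arc $y$ with $Dy=f(t,x,u)$ almost everywhere. This makes sense path by path, and agrees with the Itô equation for adapted pairs.

For $K\in\mathbb N$, let $\Xi_K$ be the event that $|\Phi|$, $|\Phi^{-1}|$ and $|b|$ are less than $K$ on $[0,K]$. These events need not exhaust the probability space, since the time interval grows with $K$. We therefore fix a horizon $\bar\tau\in\mathbb N$ in all proofs of this section, and from now on require the bounds defining $\Xi_K$ on $[0,\bar\tau]$ instead. Then $\Xi_K$ increases to an event of probability one. All intervals are taken in $[0,\bar\tau]$, and the results for general compact intervals follow by taking countably many horizons. Constants $C,C_0,C_1,\dots$ depend only on $K,m,\beta,\sigma,\bar\tau$.

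Write $\|\cdot\|$ for the supremum norm. For a compact interval $T\subset[1/K,\bar\tau]$, let

$$Y(T)\equiv\Big\{y:\ \|y\|\le K,\ \int_T|\dot y|^2\le K^4|T|\Big\}.$$

This is a compact convex subset of $C(T)$. We use two entropy bounds of Birman and Solomjak [18, Section 5], in rescaled form. For $0<r\le1$, every subset of $Y(T)$ contains an $r$-net for $\|\cdot\|$ with at most

$$\exp C\big(|T|/r+\log(2/r)\big) \tag{2.1}$$

elements. The set of $\pi\in C^1(T;\mathbb R^m)$ with $\|\pi\|\le1$ and $\operatorname{Var}\pi\equiv\int_T|\dot\pi|\le w$ contains an $r$-net for the norm $(|T|^{-1}\int_T|\cdot|^2)^{1/2}$ with at most

$$\exp C\big(w/r+\log(2/r)\big) \tag{2.2}$$

elements.

In the next two lemmas, $g(t,x)$ is a Borel function of $(t,x)$ and of the path $Z$, bounded in $(t,x)$ for each $Z$. We write

$$g[y]\equiv\int_T g(t,Xy(t))\,dt .$$

**LEMMA 2.1.** *Let $y,z\in Y(T)$ be nonrandom with $\|y-z\|\le r$, and let $\mu>0$, $n\ge1$. On $\Xi_K$, outside an event of probability at most $4e^{-n}$,*

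$$|g[y]-g[z]|\le C\Big(\mu r^2n+\mu^{-1}\int_0^1 g^2[z+s(y-z)]\,ds\Big).$$

The proof is given in Appendix A.

For $0<h\le\frac12$, fix an $h$-net of $Y(T)$ as in (2.1). A *tube* is a set $\mathcal T=\{y\in Y(T):\|y-y_0\|\le2h\}$ whose *centre* $y_0$ belongs to this net. Two elements of $Y(T)$ at distance at most $h$ lie in a common tube.

**LEMMA 2.2.** *Each tube $\mathcal T$ has a nonrandom countable dense subset $\mathcal T^\circ$, containing its centre, with the following property. Let $\mu>0$ and $n\ge|T|/h+\log(2/h)$. On $\Xi_K$, outside an event of probability at most $2e^{-n}$, every tube satisfies*

$$|g[y]-g[z]|\le C_0\Big(\mu h^2n+\mu^{-1}\sup_{\mathcal T}g^2[\cdot]\Big),\qquad y,z\in\mathcal T^\circ, \tag{2.3}$$

*and, if $|g|\le\mu/(2C_0)$ and $g[\cdot]$, $g^2[\cdot]$ are continuous on $Y(T)$, also*

$$|g[y]-g[z]|\le 2C_0\big(\mu h^2n+\mu^{-1}g^2[y]\big),\qquad y,z\in\mathcal T. \tag{2.4}$$

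*Proof.* Let $\mathcal T_0$ consist of the centre. For $j\ge1$ let $\mathcal T_j$ be a $2^{1-j}h$-net of $\mathcal T$ as in (2.1), and put $\mathcal T^\circ\equiv\bigcup_j\mathcal T_j$. Link each point of $\mathcal T_{j+1}$ to a nearest point of $\mathcal T_j$. Over all tubes there are at most $\exp(C2^jn)$ links of level $j$.

Apply Lemma 2.1 to each of them, with $2^{j/2}\mu$ and $C'2^jn$ in place of $\mu$ and $n$. If $C'$ is large, the exceptional probabilities add up to at most $e^{-n}$. Put $S\equiv\sup_{\mathcal T}g^2[\cdot]$. Since tubes are convex, a link of level $j$ changes $g[\cdot]$ by at most $C2^{-j/2}(\mu h^2n+S/\mu)$. Summation gives (2.3).

For (2.4), apply (2.3) also to $2C_0g^2/\mu$, whose square is at most $g^2$. By continuity we get $S-g^2[y]\le\frac12\mu^2h^2n+\frac12S$ for each $y\in\mathcal T$. Thus $S\le2g^2[y]+\mu^2h^2n$, which we insert in (2.3). ∎

**PROPOSITION 2.3.** *Let $\mathcal N\subset[0,\infty)\times\mathbb R^m$ be a Lebesgue null set, and let $\varphi:[0,\infty)\times\mathbb R^m\to[-\infty,+\infty]$ be Borel. Almost surely, the following hold on every compact interval.*

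(a) *For every $y\in W^{1,2}$, one has $(t,Xy(t))\notin\mathcal N$ for almost every $t$.*

(b) *If $y_k\to y$ uniformly and $\{y_k\}$ is bounded in $W^{1,2}$, then $\varphi(\cdot,Xy_k)\to\varphi(\cdot,Xy)$ in measure.*

*Proof.* Extending arcs by constants, we may work on $\Xi_K$ with arcs in $Y(T)$, where $T=[1/K,\bar\tau]$. Let $O$ be open and $g=1_O$. Then $g[\cdot]$ is lower semicontinuous by Fatou's lemma. Take $\mu=h^{-1/2}$ and $n=|T|/h+\log(2/h)$ in (2.3). Outside an event of probability at most $h$,

$$\sup_{Y(T)}1_O[\cdot]\le\max_{\text{centres }y_0}1_O[y_0]+Ch^{1/2}.$$

Given a path $Z$ compatible with $\Xi_K$, the vector $Xy_0(t)$ has a Gaussian density bounded by $C$. Hence, for fixed $h$, the maximum tends to zero in probability as $|O|\to0$.

So for any open sets $O_i$ with $|O_i|\to0$ we have $\inf_i\sup_{Y(T)}1_{O_i}[\cdot]=0$ almost surely on $\Xi_K$. For (a), take $O_i\supset\mathcal N$. For (b), choose $O_i$ by Lusin's theorem so that the restriction of $\varphi$ to its complement is continuous. ∎

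Now let $L:[0,\infty)\times\mathbb R^{2m}\to(-\infty,+\infty]$ be a normal integrand in its last variable [19, Chapter 14]. This means that the epigraph of $L(t,x,\cdot)$ is closed and depends Lebesgue measurably on $(t,x)$. Suppose that on each bounded set of points $(t,x)$ there is $K$ with

$$L(t,x,v)\ge|v|^2/K-K\qquad\text{for all }v. \tag{2.5}$$

Define

$$H(t,x,p)\equiv\sup_v\{p\cdot v-L(t,x,v)\},\qquad \bar L(t,x,v)\equiv\sup_p\{p\cdot v-H(t,x,p)\},$$

$$\bar J_T(z,y)\equiv\int_T\bar L(t,Xz,Dy)\,dt,\qquad \bar J_T(y)\equiv\bar J_T(y,y).$$

The function $\bar L$ also satisfies (2.5), so arcs with $\bar J_T(y)<+\infty$ belong to $W^{1,2}$. The convex function $H(t,x,\cdot)$ is either finite or identically $-\infty$. Off a Borel null set of points $(t,x)$, the functions $L$, $H$, $\bar L$ are Borel. By Proposition 2.3(a), such a null set plays no role.

By Proposition 2.3(b), the following holds almost surely. If $z_k\to z$ uniformly and $\{z_k\}$ is bounded in $W^{1,2}$, then along a subsequence, for almost every $t$,

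$$H(t,Xz_k(t),p)\to H(t,Xz(t),p)\qquad\text{for all }p. \tag{2.6}$$

Indeed, a diagonal argument gives this for rational $p$, and convexity extends it to all $p$.

**THEOREM 2.4.** *Suppose (2.5) holds. Almost surely, whenever $z_k\to z$ and $y_k\to y$ uniformly on a compact interval $T$, with both sequences bounded in $W^{1,2}$,*

$$\bar J_T(z,y)\le\liminf_{k\to\infty}\bar J_T(z_k,y_k).$$

*Proof.* Pass to a subsequence which realizes the lower limit and satisfies (2.6). For a simple function $p(\cdot)$,

$$\bar J_T(z_k,y_k)\ge\int_T\big[p\cdot Dy_k-H(t,Xz_k,p)\big]\,dt .$$

Here $Dy_k\to Dy$ weakly in $L^2$, and the terms $H(t,Xz_k,p)$ are bounded above. By Fatou's lemma the lower limit is at least $\int_T[p\cdot Dy-H(t,Xz,p)]\,dt$.

Enumerate $\mathbb Q^m$, starting with $0$, and let $p(t)$ maximize this integrand over the first $i$ points. Monotone convergence as $i\to\infty$ finishes the proof. ∎

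By (2.5), the epigraph of $\bar L(t,x,\cdot)$ is the convex hull of that of $L(t,x,\cdot)$ [19, Corollary 3.47]. We call an arc $y$ *extremal* if, for almost every $t$, the point $(\bar L(t,Xy,Dy),Dy)$ is an extreme point of the epigraph of $\bar L(t,Xy(t),\cdot)$. Along an extremal arc, $L=\bar L$.

We call $y$ a *local minimizer* on $T$ if $\bar J_T(y)$ is finite and is minimal among all arcs with the same endpoints in some uniform neighborhood of $y$. Our aim is to show that local minimizers are extremal.

The next lemma says that prices spend little time near the kinks of the Hamiltonian. Suppose $H$ is finite and Borel, and put $H_q(t,x,p)\equiv qH(t,x,p/q)$ for $q>0$. Fix $q>0$, $\lambda>0$ and a nonrandom Borel function $\pi:T\to\mathbb R^m$ with $\|\pi\|\le1$. Put $p(t)\equiv\Phi(t)^{-\top}\pi(t)$.

Define $\chi(t,x)\equiv1$ if $|\pi(t)|\ge1/(32K^3)$ and there are a coordinate vector $e_i$ and a number $k\in K^{-1}\mathbb Z\cap[-K,K]$ such that, for both signs,

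$$H_q(t,x,p(t)\pm\lambda e_i)>H_q(t,x,p(t))\pm\lambda k. \tag{2.7}$$

Otherwise put $\chi(t,x)\equiv0$.

**LEMMA 2.5.** *For every $\kappa>0$ there is $\delta_0>0$, depending only on $\kappa,K,m,\beta,\sigma,\bar\tau$, with the following property. If $|T|=Nh$ with $N\in\mathbb N$, if $\lambda\le\delta_0h^{1/2}$, and if $y\in Y(T)$ is nonrandom, then*

$$\mathbb P\big(\Xi_K\cap\{\chi[y]>|T|/4\}\big)\le e^{-\kappa N}.$$

*Proof.* Fix $t,x,i,k$, and regard (2.7) as a condition on $p$. On a line parallel to $e_i$, it forces the convex function $H_q(t,x,p)-kp_i$ to have a minimizer, and all its minimizers to lie within $\lambda$ of $p$. So the solutions on that line lie in an interval of length $2\lambda$.

Let $\nu\equiv m^2+m$, and let $\Theta\equiv(\Phi,b)$ be stopped on leaving the region where $|\Phi|,|\Phi^{-1}|,|b|<K$. This is a continuous martingale in $\mathbb R^\nu$. Until it is stopped, its covariance density lies between $C^{-1}\mathrm{Id}$ and $C\,\mathrm{Id}$.

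On the region just named, the change of variables

$$(\Phi,b)\mapsto(\Psi,x)\equiv\big(\Phi^{-\top},\ \Phi\,(y(t)+b)\big)$$

is bi-Lipschitz with constant $C$. If $|\pi(t)|\ge1/(32K^3)$, choose $j$ with $|\pi_j(t)|\ge1/C$. Varying the single entry $\Psi_{ij}$ leaves $x$ fixed and moves $p=\Psi\pi(t)$ along $e_i$ at speed $|\pi_j(t)|$. By Fubini's theorem, the points of the region that lie in a given ball of radius $r$ and have $\chi=1$ form a set of measure at most $C\lambda r^{\nu-1}$.

Divide $T$ into $N$ intervals of length $h$. Let $\xi_l$ be the fraction of the $l$th interval on which $\Theta$ is not yet stopped and $\chi(t,Xy(t))=1$. Condition on the past at the start of this interval, and rescale time by $h$ and the increment of $\Theta$ by $h^{1/2}$. By Doob's inequality, the rescaled process $\tilde\Theta$ leaves the ball of radius $R$ before time $1$ with probability at most $C/R^2$.

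Krylov's estimate [20, Section 2.2] states that, for Borel $\psi\ge0$,

$$\mathbb E\int\psi(s,\tilde\Theta_s)\,ds\le C_R\|\psi\|_{L^{\nu+1}},$$

where the integral runs until time $1$, exit from this ball, or stopping, whichever comes first. Consequently

$$\mathbb E[\xi_l\mid\text{past}]\le C/R^2+C'_R\,\delta_0^{1/(\nu+1)}.$$

Choosing first $R$ and then $\delta_0$, we make this less than any given $\varepsilon\in(0,1)$. Since $0\le\xi_l\le1$, we then have $\mathbb E[\varepsilon^{-\xi_l}\mid\text{past}]\le2$. Hence $\mathbb P(\sum_l\xi_l>N/4)\le(2\varepsilon^{1/4})^N$, which proves the lemma. ∎

**THEOREM 2.6.** *Suppose (2.5) holds. Suppose also that, for almost every $(t,x)$ with $L(t,x,\cdot)\not\equiv+\infty$,*

$$\min_vL(\cdot,\cdot,v)\text{ is bounded above on a neighborhood of }(t,x), \tag{2.8}$$

$$L(t,x,\cdot)\text{ has only one minimizer.} \tag{2.9}$$

*Then, almost surely, every local minimizer on every compact interval is extremal.*

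*Proof. Step 1: localization.* Consider the countably many bounded open boxes with rational corners on which $\min_vL$ is bounded above. For each box, add a suitable constant to $L$ inside it. Replace $L$ by $|v|^2$ outside the box, and also on a Borel null set off which $H$ is Borel and (2.9) holds.

By (2.8) and Proposition 2.3(a), a local minimizer lies in one of these boxes at almost every time. Near such a time it is a local minimizer for the modified Lagrangian. We may therefore assume that $H$ is finite and Borel, that (2.9) holds everywhere, and that for all large $K$

$$L(t,x,v)\ge|v|^2/K,\qquad\min_vL(t,x,v)\le K\qquad\text{everywhere}. \tag{2.10}$$

The minimizer of $L(t,x,\cdot)$ then has norm at most $K$, so that $H_q(t,x,p)\ge-K(|p|+q)$.

*Step 2: the exceptional event.* Fix such a $K$. Numbers $\delta,\theta,\varepsilon\in(0,1)$, depending only on the same quantities as the constants $C$, will be chosen in Steps 5 and 6. For $N\in\mathbb N$ put

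$$\rho\equiv N^{-2},\quad h\equiv\rho^2,\quad \ell\equiv Nh,\quad \eta\equiv\theta\rho,\quad\lambda\equiv\delta\rho,\quad\mu\equiv\varepsilon/\rho,\quad\Gamma\equiv\mu/(8C_0).$$

Let $T$ range over the intervals $[i\ell,(i+1)\ell]$, $i\in\mathbb N$, contained in $[1/K,\bar\tau]$.

For $j\ge1$, let $\mathcal P_j$ be the set of pairs $(q',\pi')$, where $q'\in(0,2]$ is a multiple of $\eta$ and $\pi'$ belongs to the $\eta$-net (2.2) with $w=jN\eta$. For large $N$ we have $\log|\mathcal P_j|\le C_*jN$, where $C_*$ does not depend on $\theta$. Put $n_j\equiv(C_*+2)jN$.

With each $(q',\pi')\in\mathcal P_j$ associate $p'\equiv\Phi^{-\top}\pi'$ and the function $\chi$ of Lemma 2.5. For rational $c_0\in[0,K]$ and $v_0\in\mathbb Q^m$ with $|v_0|\le K$, associate also

$$g(t,x)\equiv\min\{H_{q'}(t,x,p'(t))-p'(t)\cdot v_0+q'c_0,\ \Gamma\}.$$

On $\Xi_K$ we have $g\ge-C$, so $|g|\le\Gamma$ for large $N$. By (2.6), $g[\cdot]$ and $g^2[\cdot]$ are continuous on $Y(T)$. Since the inequalities (2.7) are strict, $\chi[\cdot]$ is lower semicontinuous.

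Put $C_1\equiv4K^3$ and $j_0\equiv2C_1+4$. By the Borel–Cantelli lemma, almost surely on $\Xi_K$, the following hold for each $(c_0,v_0)$, all large $N$, all $T$ and $j$, and all $(q',\pi')\in\mathcal P_j$.

(i) $g$ satisfies (2.4) with $\mu$ and $n_j$.

(ii) $\chi$ satisfies (2.3) with $1/\rho$ and $n_j$ in place of $\mu$ and $n$.

(iii) If $j<j_0$, then $\chi[y_0]\le\ell/4$ for every centre $y_0$.

For (i) and (ii), the failure probability for a given $N$ is at most $4\bar\tau N^3\sum_je^{-2jN}$. In (iii) there are at most $e^{CN}$ cases for large $N$, with $C$ independent of $\theta$. We apply Lemma 2.5 with $\kappa=C+1$, and require $\delta\le\delta_0$.

From (ii), (iii) and lower semicontinuity we obtain, for large $N$,

$$\chi[y]\le\ell/4+C\rho\ell\le\ell/2\qquad\text{for all }y\in Y(T),\text{ if }j<j_0. \tag{2.11}$$

We discard the exceptional events for all $K$. The rest of the proof is deterministic.

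*Step 3: the inequality to be proved.* Suppose $y$ is a local minimizer which is not extremal. Write $x\equiv Xy$, $v\equiv Dy$ and $c(t)\equiv\bar L(t,x(t),v(t))$. Let $E_K$ be the set of times $t$ at which

$$|v(t)|\le K,\qquad c(t)\ge\min L(t,x(t),\cdot)+1/K,$$

and there is $\xi\in\mathbb R^m$ with $\max_i|\xi_i|\ge2/K$ and

$$\bar L(t,x(t),v(t)+\xi)+\bar L(t,x(t),v(t)-\xi)=2c(t). \tag{2.12}$$

By (2.9), $\bar L(t,x,\cdot)$ has a unique minimizer, and this gives an extreme point of its epigraph. Hence almost every time at which extremality fails belongs to $E_K$ for large $K$.

Some $E_K$ thus has positive outer measure. Choose an interior time $t_0$ which is a point of outer density of $E_K$, a Lebesgue point of $c$, and an $L^2$ Lebesgue point of $v$. The sets $E_K$ increase with $K$. So we may enlarge $K$ until $\Xi_K$ occurs, $t_0>1/K$, $|y(t_0)|<K$ and $c(t_0)<K$.

Let $T$ be an interval from Step 2 which contains $t_0$. From now on $N$ is large. Then

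$$\int_Tc\le K\ell,\qquad\int_T|v|^2\le K^2\ell.$$

By (2.10), the set $Y(T)$ contains $y$, and also every arc $y'$ with the same initial point on $T$ for which $\bar J_T(z,y')\le K\ell$ for some $z$.

For $q>0$ and $p\equiv\Phi^{-\top}\pi$, define

$$G(z,q,\pi)\equiv\int_T\big[H_q(t,Xz,p)-p\cdot v+qc\big]\,dt .$$

We claim that, for all $z\in Y(T)$ with $\|z-y\|\le h$ and all $\pi\in C^1(T;\mathbb R^m)$,

$$G(z,q,\pi)+h\operatorname{Var}\pi\ge\ell\eta\,\max(q,\|\pi\|). \tag{2.13}$$

By homogeneity we may assume that $\max(q,\|\pi\|)=1$.

*Step 4: rounding.* Let $j$ be the least positive integer with $\operatorname{Var}\pi\le jN\eta$. Then

$$h\operatorname{Var}\pi\ge(j-1)\ell\eta. \tag{2.14}$$

Choose $(q',\pi')\in\mathcal P_j$ with $q+\eta\le q'\le q+2\eta$ and $\int_T|\pi-\pi'|^2\le\ell\eta^2$. By (2.10),

$$H_{q'}(t,\cdot,p')\le H_q(t,\cdot,p)+K|p-p'|^2/(4\eta).$$

Since $\int_T|p-p'|^2\le K^2\ell\eta^2$, the bounds of Step 3 give

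$$G(z,q,\pi)\ge G(z,q',\pi')-C_1\ell\eta. \tag{2.15}$$

*Step 5: replacing $z$ by $y$.* Put

$$\Delta\equiv H_{q'}(t,x,p')-p'\cdot v+q'c,\qquad\zeta\equiv p'\cdot(v-v_0)-q'(c-c_0),\qquad d\equiv\min\{\Delta,(\Gamma-\zeta)^+\}.$$

Then $\Delta\ge0$ by Fenchel's inequality, and

$$g(t,x(t))=\min(\Delta+\zeta,\Gamma)=d+\min(\zeta,\Gamma).$$

Where this quantity is nonnegative, it is at most $\min(d,\Gamma)+\zeta^+$. Where it is negative, its modulus is at most $\min(C,|\zeta|)$. Therefore

$$g(t,x(t))^2\le2\Gamma d+2(\zeta^+)^2+C|\zeta|. \tag{2.16}$$

Since $c\ge0$ and $c_0\le K$, we have

$$(\zeta^+)^2+|\zeta|\le C\big(|v-v_0|^2+|v-v_0|+|c-c_0|\big).$$

Fix $(c_0,v_0)$ close enough to $(c(t_0),v(t_0))$ that the integral of the right side over $T$ is at most $\varepsilon^2\ell$ for all large $N$. This choice does not depend on $z,q,\pi$.

Using $(\zeta-\Gamma)^+\le(\zeta^+)^2/\Gamma$, we find

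$$G(z,q',\pi')\ge g[z]-\int_T\zeta\ge g[z]-g[y]+\int_Td-\varepsilon^2\ell/\Gamma .$$

By (i), (2.16) and the choice of $\Gamma$,

$$g[y]-g[z]\le2C_0\mu h^2n_j+\tfrac12\int_Td+C\varepsilon^2\ell/\mu .$$

Now $\mu h^2n_j\le C\varepsilon j\ell\rho$ and $\varepsilon^2\ell/\mu=\varepsilon\ell\rho$. Hence

$$G(z,q',\pi')\ge\tfrac12\int_Td-C_2\varepsilon j\ell\rho,$$

with $C_2\ge1$ independent of $\theta$ and $\varepsilon$. Take $\varepsilon\equiv\theta/(2C_2)$. With (2.14) and (2.15) this gives

$$G(z,q,\pi)+h\operatorname{Var}\pi\ge\tfrac12\int_Td+\big(\tfrac j2-1-C_1\big)\ell\eta. \tag{2.17}$$

This proves (2.13) if $j\ge j_0$.

*Step 6: the gain from chattering.* Let $j<j_0$. Then $\operatorname{Var}\pi\le j_0/N\le\frac12$, so $q+|\pi|\ge\frac12$ on $T$. Hence $q'+|\pi'|\ge\frac14$ off a set of measure at most $16\eta^2\ell$. By (2.11) and the choice of $t_0$, the times $t\in E_K\cap T$ with

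$$q'+|\pi'(t)|\ge\tfrac14,\qquad\chi(t,x(t))=0$$

form a set of outer measure at least $\ell/4$. We show that $\Delta(t)\ge\lambda/(2K)$ at each of them.

If $|\pi'(t)|<1/(32K^3)$, then $q'\ge\frac18$. Testing the supremum that defines $H_{q'}$ with the minimizer of $L(t,x(t),\cdot)$ gives

$$\Delta\ge q'/K-2K|p'|\ge1/(16K)\ge\lambda/(2K).$$

Otherwise, choose $i$ and the sign of $\xi$ so that $\xi_i\ge2/K$. Choose $k\in K^{-1}\mathbb Z\cap[-K,K]$ within $1/K$ of $v_i(t)$. By (2.12), the defects in Fenchel's inequality at $v\pm\xi$ have mean $\Delta$, so each is at most $2\Delta$. Testing with $v\pm\xi$ gives, for both signs,

$$H_{q'}(t,x,p'\pm\lambda e_i)\ge H_{q'}(t,x,p')\pm\lambda k+\lambda/K-2\Delta .$$

Since $\chi(t,x(t))=0$, it follows that $2\Delta\ge\lambda/K$.

On $E_K$ we have $\zeta\le C\le\Gamma-1$. So $d\ge\lambda/(2K)$ at the same times, and

$$\tfrac12\int_Td\ge\ell\delta\rho/(16K).$$

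Take $\delta\equiv\min(\delta_0,\frac12)$ and $\theta\equiv\delta/(16K(C_1+2))$. Then (2.17) gives (2.13) in this case too.

*Step 7: a cheaper arc.* Let $\mathcal Z$ be the compact convex set of all $z\in Y(T)$ which agree with $y$ at both ends of $T$ and satisfy $\|z-y\|\le h$. Fix $z\in\mathcal Z$. For $w\in L^2(T;\mathbb R^m)$, let $y_w$ be the arc with $Dy_w=w$ and the same initial point as $y$. For $\pi\in C^1(T;\mathbb R^m)$ put

$$\Lambda(w,\pi)\equiv\bar J_T(z,y_w)-\int_T\pi\cdot(\dot y_w-\dot y)\,dt-h\operatorname{Var}\pi .$$

Integration by parts shows that $\sup_\pi\Lambda(w,\pi)$ equals $\bar J_T(z,y_w)$ if $y_w$ has the same terminal point as $y$ and $\|y_w-y\|\le h$. Otherwise it equals $+\infty$.

Minimizing under the integral sign [19, Theorem 14.60] and using (2.13) with $q=1$, we get

$$\inf_w\Lambda(w,\pi)=\bar J_T(y)-G(z,1,\pi)-h\operatorname{Var}\pi\le\bar J_T(y)-\ell\eta .$$

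The function $\Lambda$ is concave in $\pi$, and convex and weakly lower semicontinuous in $w$. The sublevel sets of $\Lambda(\cdot,0)$ are weakly compact. Under these conditions the lopsided minimax theorem [21, Section 6.2] gives $\min_w\sup_\pi\Lambda=\sup_\pi\inf_w\Lambda$. Together with Step 3, this shows that the convex set

$$\{y'\in\mathcal Z:\ \bar J_T(z,y')\le\bar J_T(y)-\ell\eta\}$$

is nonempty.

As a multifunction of $z\in\mathcal Z$, this set has closed graph by Theorem 2.4. The Kakutani–Fan theorem provides a fixed point $z$, for which $\bar J_T(z)<\bar J_T(y)$. Since $z$ has the endpoints of $y$ on $T$, and $h$ is arbitrarily small, $y$ is not a local minimizer. This contradiction proves the theorem. ∎

**COROLLARY 2.7.** *Suppose (2.5), (2.8) and (2.9) hold. Almost surely, for every compact interval $T$, every arc $y$ with $\bar J_T(y)<+\infty$ and every $\varepsilon>0$, there is an extremal arc $y'$ with the endpoints of $y$ such that*

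$$\|y'-y\|\le\varepsilon,\qquad\int_TL(t,Xy',Dy')\,dt\le\bar J_T(y).$$

*Proof.* For a subinterval $T'$ of $T$, consider the arcs $z$ on $T'$ which agree with $y$ at its ends and satisfy $\|z-y\|\le\varepsilon$ and $\bar J_{T'}(z)\le\bar J_{T'}(y)$. By (2.5), $\int_{T'}|\dot z|^2$ is bounded by a constant independent of $T'$ and $z$. So if $T'$ is short enough, all these arcs satisfy $\|z-y\|\le\varepsilon/2$.

By Theorem 2.4, one of them minimizes $\bar J_{T'}$. It is a local minimizer, hence extremal. Partition $T$ into such intervals and concatenate the minimizers. ∎

## 3. MAIN EXISTENCE RESULT

We use the data of [1]. The multifunctions $A$ and $U$ describe the state and control constraints. The set

$$M\equiv\{(t,x,u):t\ge0,\ x\in A(t),\ u\in U(t,x)\}$$

is measurable for the product of the Lebesgue $\sigma$-algebra in $t$ and the Borel $\sigma$-algebra in $(x,u)\in\mathbb R^m\times\mathbb R^r$. So are the functions $f:M\to\mathbb R^m$ and $f_0:M\to(-\infty,+\infty]$. All these data are nonrandom.

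A pair $(x,u)$ is *admissible* on an interval if $u$ is measurable, $(t,x(t),u(t))\in M$ almost everywhere, and (1.1) holds. Put

$$Q(t,x)\equiv\{(c,f(t,x,u)):(t,x,u)\in M,\ c\in\mathbb R,\ c\ge f_0(t,x,u)\},$$

$$L(t,x,v)\equiv\inf\{c:(c,v)\in Q(t,x)\}.$$

Infima over empty sets are $+\infty$. We suppose that

$$Q(t,x)\text{ is closed for each }(t,x), \tag{3.1}$$

and that on each bounded set of points $(t,x)$ there is $K$ with

$$f_0(t,x,u)\ge|f(t,x,u)|^2/K-K\qquad\text{whenever }(t,x,u)\in M. \tag{3.2}$$

For almost every $(t,x)$ with $Q(t,x)\ne\emptyset$, we suppose that

$$\inf_uf_0(\cdot,\cdot,u)\text{ is bounded above on a neighborhood of }(t,x), \tag{3.3}$$

$$\text{all controls minimizing }f_0(t,x,\cdot)\text{ give the same velocity.} \tag{3.4}$$

Condition (3.2) is automatic if $f$ is bounded and $f_0$ is bounded below, locally in $(t,x)$. Condition (3.3) allows any state constraint whose graph has a Lebesgue null boundary.

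By (3.1) and the projection theorem [22, Theorem III.23], $L$ is a normal integrand with epigraph $Q$. Conditions (3.2)–(3.4) give (2.5), (2.8) and (2.9). We call an arc $y$ *relaxed* on $T$ if $\bar J_T(y)<+\infty$.

**THEOREM 3.1.** *Suppose (3.1)–(3.4) hold. Almost surely, for every compact interval $T$, every relaxed arc $y$ on $T$ and every $\varepsilon>0$, there is an admissible pair $(x,u)$ on $T$ such that $x$ has the endpoints of $Xy$ and*

$$\|x-Xy\|\le\varepsilon,\qquad\int_Tf_0(t,x,u)\,dt\le\bar J_T(y).$$

*Proof.* Take $y'$ from Corollary 2.7, close enough to $y$, and put $x\equiv Xy'$. Then $(\bar L(t,x,Dy'),Dy')\in Q(t,x)$ almost everywhere. The measurable selection theorem [22, Theorem III.22] yields a control $u$ with $f(t,x,u)=Dy'$ and $f_0(t,x,u)=\bar L(t,x,Dy')$. ∎

*Remark 3.2.* Condition (3.4) excludes only exceptional costs. Suppose (3.1)–(3.3) hold, and let $w$ be a positive continuous function, such as a discount factor. The cost $f_0+w(t)\,\gamma\cdot f$ satisfies (3.1)–(3.3) for every $\gamma\in\mathbb R^m$. It violates (3.4) at $(t,x)$ only if $H(t,x,\cdot)$ is not differentiable at $-w(t)\gamma$. By Fubini's theorem, it satisfies (3.4) for almost every $\gamma$.

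Apply Theorem 3.1 along a fixed sequence of such $\gamma$ tending to zero. By (3.2) the resulting velocities stay bounded in $L^2(T)$. So under (3.1)–(3.3) alone, the theorem holds with $\bar J_T(y)+\varepsilon$ in place of $\bar J_T(y)$. In particular, there is almost surely no relaxation gap on a compact interval, whatever the endpoints.

**COROLLARY 3.3.** *Let $F$ be a multifunction from $[0,\infty)\times\mathbb R^m$ into $\mathbb R^m$ with Borel graph and nonempty compact values. Suppose $|v|\le k(t)(1+|x|)$ for $v\in F(t,x)$, with $k$ continuous. Then the following holds almost surely, on every compact interval. Each solution of*

$$dx\in\operatorname{co}F(t,x)\,dt+\beta\,dB+\sigma\,dZ\,x$$

*is a uniform limit of solutions with the same endpoints whose drift is almost everywhere an extreme point of $\operatorname{co}F(t,x)$. From every initial state, the reachable sets for $F$ and for $\operatorname{co}F$ coincide, and they are nonempty and compact.*

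*Proof.* Let $L(t,x,v)\equiv\gamma\cdot v$ on $F(t,x)$, and $L\equiv+\infty$ elsewhere, with $\gamma$ chosen as in Remark 3.2. Corollary 2.7 gives the first assertion, and hence the equality of the reachable sets.

By Gronwall's inequality, the relaxed arcs from a given point are bounded in $W^{1,\infty}$ and have bounded cost. Compactness therefore follows from Theorem 2.4.

For nonemptiness, let $y_0$ be the initial value of the arc. Let $R$ solve $\dot R=c(1+R)$ with initial value $|y_0|$, and let $\mathcal K$ be the set of arcs from $y_0$ with $|\dot y|\le\dot R$. If $c$ is large, the multifunction $z\mapsto\{y\in\mathcal K:\bar J_T(z,y)<+\infty\}$ has nonempty convex values on $\mathcal K$. Its graph is closed by Theorem 2.4, so it has a fixed point. ∎

We now turn to the unbounded time domain. *Boundary data* consist of dates $0=\tau_0<\tau_1<\cdots$ tending to infinity and closed sets $S_j\subset\mathbb R^m$, any of which may be the whole space. Let $\Omega$ be the set of admissible pairs on $[0,\infty)$ with $x(\tau_j)\in S_j$ for all $j$. Put

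$$I(x,u)\equiv\limsup_{\tau\to\infty}\int_0^\tau f_0(t,x,u)\,dt,\qquad\Omega_\alpha\equiv\{(x,u)\in\Omega:I(x,u)\le\alpha\}.$$

**THEOREM 3.4.** *Suppose (3.1)–(3.4) hold. Then almost every path $(B,Z)$ has the following property, for all boundary data at once. Suppose there is $\alpha\in\mathbb R$ such that*

$$\Omega_\alpha\text{ is nonempty}, \tag{3.5}$$

$$\{x:(x,u)\in\Omega_\alpha\}\text{ is uniformly bounded on each bounded interval}, \tag{3.6}$$

$$\vartheta(\tau)\equiv\sup\Big\{-\int_\tau^{\tau'}f_0(t,x,u)\,dt:\ \tau'\ge\tau,\ (x,u)\in\Omega_\alpha\Big\}\to0\quad\text{as }\tau\to\infty. \tag{3.7}$$

*Then $I$ attains its infimum over $\Omega$. Moreover, every minimizing sequence in $\Omega_\alpha$ has a subsequence whose trajectories converge locally uniformly to an optimal trajectory.*

*Proof.* Let $\iota\equiv\inf_\Omega I$, and let $(Xy_k,u_k)\in\Omega_\alpha$ be a minimizing sequence. For large $\tau$,

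$$\bar J_{[0,\tau]}(y_k)\le\int_0^\tau f_0(t,Xy_k,u_k)\,dt\le I(Xy_k,u_k)+\vartheta(\tau)<+\infty.$$

By (3.2) and (3.6), $\iota$ is finite and $\{y_k\}$ is bounded in $W^{1,2}$ on each bounded interval. A subsequence converges locally uniformly to an arc $y$, and $Xy(\tau_j)\in S_j$ for all $j$. By Theorem 2.4 and (3.7),

$$\bar I(y)\equiv\limsup_{\tau\to\infty}\bar J_{[0,\tau]}(y)\le\iota .$$

Next let $z$ be any arc with $Xz(\tau_j)\in S_j$ for all $j$ and $\bar I(z)<+\infty$. We show that $\bar I(z)\ge\iota$. By (3.2), there is a partition $0=s_0<s_1<\cdots$ of $[0,\infty)$, containing all $\tau_j$, with the following property. For $t\in[s_i,s_{i+1}]$ and $|x-Xz(t)|\le1$ we have $f_0\ge-K_i$, where $K_i\ge0$ and $K_i(s_{i+1}-s_i)\to0$.

Apply Theorem 3.1 with $\varepsilon=1$ on each interval of the partition. This gives $(x,u)\in\Omega$ such that, for $\tau\in[s_i,s_{i+1}]$,

$$\int_0^\tau f_0(t,x,u)\,dt\le\bar J_{[0,s_{i+1}]}(z)+K_i(s_{i+1}-s_i).$$

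Hence $\iota\le I(x,u)\le\bar I(z)$.

It follows that $\bar I(y)=\iota$, and that $y$ minimizes $\bar J$ on each interval $[\tau_j,\tau_{j+1}]$ among arcs with its endpoints. By Theorem 2.6, $y$ is extremal. As in the proof of Theorem 3.1, there is a control $\bar u$ with $(Xy,\bar u)\in\Omega$ and $I(Xy,\bar u)=\bar I(y)=\iota$. ∎

*Remark 3.5.* Condition (3.7) is the tail condition of [2, 3]. It follows from strong uniform integrability of the negative parts of the cost [1, (3.24)]. Condition (3.6) follows from [1, (3.20)–(3.21)]. It also holds if $S_0$ is bounded and $f$ grows at most linearly in $x$, uniformly in $u$ and locally uniformly in $t$.

Let us compare Theorem 3.4 with earlier results. Of the hypotheses of [1, Theorem 3.6], it dispenses with continuity of $f$, lower semicontinuity of $f_0$, closedness of $A(t)$ and of the sections of $M$, property (K), and convexity of $Q$. What is left of these is closedness of each single set $Q(t,x)$. In return it needs the noise and (3.2)–(3.4), so it does not contain the deterministic theorem. The existence results for pathwise control in [23, 24] concern continuous coefficients and relaxed controls. For *adapted* controls and nondegenerate noise, existence without convexity is classical [25]. That theory uses Girsanov's transformation and martingale representation, and does not apply to controls that know the whole path.

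We close with three examples.

**EXAMPLE 3.6.** Let $m=1$, and let $x\ge0$ be a capital stock. Put

$$f=P(x)-u,\qquad f_0=-e^{-t}W(u),\qquad u\in U(x).$$

Net output $P$ is any Borel function with $|P(x)|\le k(1+x)$. The consumption sets $U(x)\subset[0,k(1+x)]$ are nonempty and compact, with Borel graph. The utility $W$ is bounded, strictly increasing and upper semicontinuous. Thus output may jump at thresholds, consumption may be indivisible, and utility need not be concave.

Conditions (3.1)–(3.4) hold, the cheapest control being $\max U(x)$. For a given initial stock, (3.6) and (3.7) hold too. So almost surely an optimal plan exists from every initial stock for which some plan is feasible.

**EXAMPLE 3.7.** Let $m=1$, $x(0)=0$ and $f=u$. For $t\le1$ put

$$U=\{-1,1\},\qquad f_0=x^2-x+(1-t)u+\varphi(x),$$

where $\varphi$ is a bounded Borel function. For $t>1$ put $U=\{0\}$ and $f_0=0$.

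Without noise, integration by parts gives $I=\int_0^1(x^2+\varphi(x))\,dt$. Already for $\varphi=0$ the infimum is not attained. With noise of any positive amplitudes, an optimal pair exists almost surely for each $\varphi$, for instance for the indicator of a Cantor set of positive measure.

**EXAMPLE 3.8.** The additive noise cannot be omitted. Let $m=1$, $\beta=0$, $x(0)=0$, $U=[0,1]$, $f=u$ and $f_0=e^{-t}(u+1_{\{0\}}(x))$. All other hypotheses hold. Small positive constant controls show that the infimum is zero, and it is not attained.

Nor can (3.1) be omitted. For $U=(0,1]$, $f=u$ and $f_0=e^{-t}u$, no optimal pair exists, whatever the noise.

## 4. CONCLUSION

Under (3.1)–(3.4), the two noise terms in (1.1) take over the roles of the two classical hypotheses. The additive term gives lower semicontinuity of the relaxed problem without property (K). The multiplicative term forces the minimizers of the relaxed problem to be ordinary arcs. Both effects are local in time, so they combine with endpoint constraints and with the known conditions at infinity.

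We do not know whether Theorem 3.4 remains true for $\sigma=0$, or without (3.4). Step 6 in the proof of Theorem 2.6 uses both assumptions.

## APPENDIX A

We prove Lemma 2.1. Condition on a path $Z$ for which $|\Phi|,|\Phi^{-1}|<K$ on $[0,\bar\tau]$. Then $b$ is a Gaussian martingale with covariance

$$\Sigma(t)=\int_0^ta(s)\,ds,\qquad a\equiv\beta^2\Phi^{-1}\Phi^{-\top}.$$

On $T$, the matrices $a$, $a^{-1}$ and $\Sigma^{-1}$ are bounded by $C$.

A computation of covariances shows that $\Sigma^{-1}b$ has independent increments in reversed time. Hence $b$, run backward over $T$, is a semimartingale with drift $-a\Sigma^{-1}b$, and its martingale part has covariance density $a$.

Let $V(t,w)$ be a bounded Borel vector field whose distributional divergence in $w$ is a bounded function. We claim that

$$\int_T\operatorname{div}V(t,b)\,dt=-M_1-M_2+\int_TV(t,b)\cdot\Sigma^{-1}b\,dt. \tag{A.1}$$

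Here $M_1$ is the Itô integral of $a^{-1}V(t,b)$ against $b$. The term $M_2$ is the Itô integral of the same process, in reversed time, against the martingale part of the reversed $b$.

Suppose first that $a^{-1}V$ is smooth with bounded derivatives. Then the left side of (A.1) is the quadratic covariation of $a^{-1}V(\cdot,b)$ and $b$. It is therefore the limit of the difference between the right endpoint and left endpoint Riemann sums. The former converge to $-M_2+\int_TV\cdot\Sigma^{-1}b\,dt$, and the latter to $M_1$; compare [13, 14].

In general, mollify $a^{-1}V$ first in $w$ and then in $t$, and remove the two mollifications in reverse order. The fields $V$ and their divergences converge boundedly and almost everywhere. Since $b(t)$ has a density, all terms of (A.1) converge in $L^2$. This proves the claim.

Now take

$$V(t,w)\equiv(y(t)-z(t))\int_0^1g\Big(t,\Phi(t)\big(w+z(t)+s(y(t)-z(t))\big)\Big)\,ds .$$

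Its divergence is $g(t,\Phi(w+y))-g(t,\Phi(w+z))$, so the left side of (A.1) is $g[y]-g[z]$. By the Cauchy–Schwarz inequality,

$$\int_T|V(t,b)|^2dt\le r^2S,\qquad S\equiv\int_0^1g^2[z+s(y-z)]\,ds .$$

Both quadratic variations $\langle M_i\rangle$ are therefore at most $Cr^2S$.

For $\theta>0$, the exponential supermartingale gives

$$\mathbb P\big(|M_i|>\tfrac\theta2\langle M_i\rangle+n/\theta\big)\le2e^{-n}.$$

Take $\theta=1/(\mu r^2)$. Outside an event of probability at most $4e^{-n}$, we get $|M_1|+|M_2|\le C(S/\mu+\mu r^2n)$. On $\Xi_K$, the last term of (A.1) has modulus at most $CrS^{1/2}\le C(S/\mu+\mu r^2)$. Integration over $Z$ completes the proof. ∎
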